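\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square,comma,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\In}{\mathrm{In}}
\newcommand{\Exit}{\mathrm{Exit}}
\newcommand{\NE}{\mathrm{NonEmpty}}
\newcommand{\Neg}{\mathrm{Neg}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\True}{\mathbf{T}}
\newcommand{\False}{\mathbf{F}}
\newcommand{\LZZ}{\textsf{\bfseries LZZ}}
\newcommand{\ESE}{\textsf{\bfseries ESE}}

\begin{document}

\title{Local Characterizations of Positive Invariance:\\ \Large A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For ordinary differential equations with unique solutions, Ghorbal and Sogokon characterized positive invariance of an arbitrary set in two ways, by \emph{inward sets} and by \emph{exit sets}. We prove both characterizations at once and in the same generality. Their forward and backward conditions are written as two implications that can be composed, after which one supremum gives invariance directly. This removes the real induction lemma and the three cases in its proof. For polynomial equations and semi-algebraic sets we also give a short correctness proof of the associated procedures \LZZ{} and \ESE{}. The argument extends to invariance under an evolution constraint.
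\end{abstract}

\section{Introduction}

A set of states is \emph{positively invariant} when every solution that starts in it stays in it. Such sets serve as safety certificates in control theory and in the verification of hybrid systems. Since the definition speaks of entire solutions, which are rarely available, one looks for equivalent conditions that concern only the instants just before and just after a given state.

Building on the work of \citet{LZZ}, two such conditions were established by \citet[Thms.~6 and~23]{GS}. They require no regularity of the set, and in the polynomial setting they can be checked by an algorithm. The shortest earlier proof known to us goes through \emph{real induction} \citep[Lemma~7]{GS}: one supposes that a solution leaves the set, takes the infimum of the times at which it is outside, and refutes three possibilities for that infimum.

\paragraph{Contributions}
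Section~\ref{sec:main} proves both characterizations (Theorem~\ref{thm:main}) from the definitions and the least upper bound property of $\R$. The proof is direct, uses no lemma, and does not branch on the value of the extremal time or on the state reached at that time. The earlier proof was already brief, so the gain lies more in logical structure than in length. The supremum technique itself is classical (see Section~\ref{sec:related}). Our observation is that the two hypotheses, once composed, supply exactly the step that this technique needs.

The remaining results are not needed for Theorem~\ref{thm:main}. Section~\ref{sec:decide} condenses the correctness proofs of \LZZ{} and \ESE{} for polynomial systems and semi-algebraic sets into one lemma and two propositional identities. Section~\ref{sec:constraints} treats evolution constraints.

\section{Preliminaries}

Throughout, $f:\R^n\to\R^n$ is continuous and initial value problems for $x'=f(x)$ have unique solutions. The maximal solution starting at $x$ is written $\varphi(\cdot,x)$. Its domain is an open interval $I_x$ containing $0$, and times are always understood to lie in the relevant domain. Solutions need not exist for all time. Uniqueness gives
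\[
\varphi(\tau-c,\varphi(c,x))=\varphi(\tau,x)\qquad\text{for all } c,\tau\in I_x\,,
\]
and the solution of $x'=-f(x)$ starting at $x$ is $t\mapsto\varphi(-t,x)$. We write $S^c$ for $\R^n\setminus S$.

\begin{definition}[Positive invariance]
A set $S\subseteq\R^n$ is \emph{positively invariant} if $\varphi(T,x)\in S$ whenever $x\in S$ and $T\geq 0$.
\end{definition}

The next two notions come from \citet{LZZ} and \citet{Conley} respectively.

\begin{definition}[Inward and exit sets]
For $S\subseteq\R^n$, let
\begin{align*}
\In_f(S)&=\{y\in\R^n\mid \exists\,\varepsilon>0.\ \forall\,t\in(0,\varepsilon).\ \varphi(t,y)\in S\}\,,\\
\Exit_f(S)&=\{y\in S\mid \forall\,\varepsilon>0.\ \exists\,t\in(0,\varepsilon).\ \varphi(t,y)\notin S\}\,.
\end{align*}
\end{definition}

The two quantified conditions are negations of each other, so $\Exit_f(S)=S\setminus\In_f(S)$.

\section{Characterizing Positive Invariance Through Inward and Exit Sets}
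\label{sec:main}

The inclusion $S\subseteq\In_f(S)$ carries membership in $S$ from the present to the near future. The inclusion $S^c\subseteq\In_{-f}(S^c)$, read in the contrapositive, carries it from the near past to the present. Together they carry it across any given instant, and in particular across a supremum.

\begin{theorem}[Ghorbal and Sogokon]
\label{thm:main}
Let $x'=f(x)$ have unique solutions. For any set $S\subseteq\R^n$ the following are equivalent:
\begin{enumerate}
\item[(a)] $S$ is positively invariant;
\item[(b)] $S\subseteq\In_f(S)$ and $S^c\subseteq\In_{-f}(S^c)$;
\item[(c)] $\Exit_f(S)=\emptyset$ and $\Exit_{-f}(S^c)=\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the definitions, (b) and (c) both say that every $y\in\R^n$ has an $\varepsilon>0$ such that
\begin{equation}
\label{eq:chain}
\varphi(-s,y)\in S\ \Longrightarrow\ y\in S\ \Longrightarrow\ \varphi(t,y)\in S
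\qquad\text{for all } s,t\in[0,\varepsilon]\,.
\end{equation}
(The first implication is the condition on $S^c$ and the second is the condition on $S$. Both are trivial at time $0$, and halving $\varepsilon$ lets us include the right endpoint.) Each implication is an instance of (a).

Conversely, assume \eqref{eq:chain} and let $x\in S$ and $T\geq 0$. The set
\[
A=\{\tau\in[0,T]\mid\varphi(\tau,x)\in S\}
\]
contains $0$. Put $c=\sup A$ and take the $\varepsilon$ belonging to $y=\varphi(c,x)$. Some element of $A$ lies in $[c-\varepsilon,c]$, so \eqref{eq:chain} gives $\min(c+\varepsilon,T)\in A$. Since $c+\varepsilon\notin A$, we have $T\in A$.
\end{proof}

\begin{remark}
In the proof by real induction, the infimum $t_*$ of the times spent outside $S$ is examined three times: when $t_*=0$, when $t_*>0$ and $\varphi(t_*,x)\in S$, and when $t_*>0$ and $\varphi(t_*,x)\notin S$. Each case invokes one hypothesis and ends in a contradiction. Above, the composite implication is invoked once. The interval $[c-\varepsilon,c]$ meets $A$ whether or not $c=0$ and whether or not $c\in A$, and a single time in that interval is all that \eqref{eq:chain} requires.
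\end{remark}

\begin{remark}
The one appeal to completeness cannot be dropped. If states and times range over $\mathbb{Q}$ and $\varphi(t,x)=x+t$, then $S=\{x\in\mathbb{Q}\mid x<\sqrt2\}$ satisfies \eqref{eq:chain} at every point, yet every solution starting in $S$ leaves it.
\end{remark}

\section{Decision Procedures Based on Theorem~\ref{thm:main}}
\label{sec:decide}

In this section $f$ is polynomial. A \emph{formula} is built with $\land,\lor,\lnot$ from the atoms $\True$ (true), $\False$ (false), $p<0$ and $p=0$, where $p\in\R[x_1,\dots,x_n]$. We identify a formula with the semi-algebraic set it defines. The Lie derivative of $p$ is $p'=\nabla p\cdot f$, and its iterates are written $p^{(k)}$. By the chain rule, $p^{(k)}(x)$ is the $k$-th derivative of $t\mapsto p(\varphi(t,x))$ at $0$.

We use two textbook facts. Every ascending chain of ideals in $\R[x_1,\dots,x_n]$ is eventually constant \citep[Ch.~2, \S5, Thm.~7]{CLO}, and solutions of polynomial systems are real analytic in $t$ \citep[Thm.~1.3]{Chicone}. The statements below hold for real coefficients. When the coefficients are rational the procedures are algorithms, because ideal membership \citep[Ch.~2]{CLO} and sentences of real arithmetic \citep{Tarski} are then decidable.

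\subsection{The \LZZ{} Procedure}

Given $p$, set $r_0=p$ and choose polynomials $r_1,r_2,\dots$ with
\[
r_{k+1}\equiv r_k' \pmod{J_k}\,,\qquad\text{where } J_k=\langle r_0,\dots,r_k\rangle\,.
\]
This covers both the choice $r_{k+1}=r_k'$ of \citet{LZZ} and the division remainders of \citet[\S3.2]{GS}. Let $N$ be the least index with $J_{N+1}=J_N$, and define
\[
(p=0)^+:=\bigwedge_{k=0}^{N} r_k=0\,,\qquad
(p<0)^+:=\bigvee_{k=0}^{N}\Bigl(r_k<0\land\bigwedge_{j<k}r_j=0\Bigr)\,.
\]
For a formula $S$, let $S^+$ be the result of making these replacements in every atom, leaving $\True$, $\False$ and the connectives unchanged. Let $S^-$ be the same construction for $-f$.

\begin{lemma}
\label{lem:plus}
Let $f$ be polynomial, $S$ a formula and $x\in\R^n$. For all sufficiently small $t>0$,
\[
\varphi(t,x)\in S\iff x\in S^+\,.
\]
Consequently $\In_f(S)=S^+$ and $\Exit_f(S)=S\land\lnot S^+$.
\end{lemma}

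\begin{proof}
As $S$ has finitely many atoms, it suffices to treat $p<0$ and $p=0$. Put $J_{-1}=\{0\}$. By the product rule, Lie differentiation maps each $J_k$ into $J_{k+1}$. It follows that
\[
p^{(k)}\equiv r_k\pmod{J_{k-1}}\qquad\text{for all } k\geq 0\,,
\]
since this holds for $k=0$ and differentiating it gives $p^{(k+1)}\equiv r_k'\equiv r_{k+1}\pmod{J_k}$. It also follows that $J_N$ is closed under differentiation, and so contains every $p^{(k)}$.

If $r_0(x),\dots,r_N(x)$ has a first non-zero term, the congruences show that this is also the first non-zero term of $p(x),p'(x),\dots$. By Taylor's theorem, $p(\varphi(t,x))$ has the sign of that term for small $t>0$. Otherwise all of $J_N$ vanishes at $x$, so every $p^{(k)}(x)$ is zero, and the analytic function $p(\varphi(t,x))$ vanishes near $t=0$. This agrees with the definitions of $(p<0)^+$ and $(p=0)^+$.
\end{proof}

The procedure \LZZ{} tests whether $S\to S^+$ and $\lnot S\to\lnot S^-$ hold on all of $\R^n$. By Lemma~\ref{lem:plus} this is condition (b) of Theorem~\ref{thm:main}, so the procedure is correct.

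\subsection{The \ESE{} Procedure}

The procedure \ESE{} of \citet[\S4.2]{GS} tests condition (c) one atom at a time. In our notation it rests on the following recursion, where $B$ is an atom and $R$ is a formula:
\begin{align*}
\NE_f(B,R)&:=\exists\,x.\ B\land\lnot B^+\land R\,,\\
\NE_f(S_1\land S_2,R)&:=\NE_f(S_1,S_2\land R)\lor\NE_f(S_2,S_1\land R)\,,\\
\NE_f(S_1\lor S_2,R)&:=\NE_f(S_1,\lnot S_2^+\land R)\lor\NE_f(S_2,\lnot S_1^+\land R)\,,\\
\NE_f(\lnot S,R)&:=\NE_f(\Neg(S),R)\,.
\end{align*}
Here $\Neg(S)$ is a formula equivalent to $\lnot S$. For compound $S$ it is obtained by one application of a De Morgan law or by cancelling a double negation. On atoms, $\Neg$ exchanges $\True$ and $\False$, sends $p<0$ to $(-p<0)\lor(-p=0)$, and sends $p=0$ to $(-p<0)\lor(p<0)$.

The original presentation writes $B\land\lnot B^+$ out explicitly. It is equivalent to $\False$ unless $B$ is an equation, in which case it says that $r_0$ vanishes and one of $r_1,\dots,r_N$ does not.

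\begin{theorem}[Ghorbal and Sogokon]
\label{thm:ese}
Let $f$ be polynomial and let $S,R$ be formulas. The recursion for $\NE_f(S,R)$ terminates, and its value is true exactly when $\Exit_f(S)\cap R\neq\emptyset$. Hence $S$ is positively invariant exactly when $\NE_f(S,\True)$ and $\NE_{-f}(\lnot S,\True)$ are both false.
\end{theorem}

\begin{proof}
Give atoms weight $w=1$, and set $w(S_1\land S_2)=w(S_1\lor S_2)=w(S_1)+w(S_2)+1$ and $w(\lnot S)=4w(S)$. Every recursive call lowers the weight of the first argument. So the recursion terminates, and we may use induction on this weight.

By Lemma~\ref{lem:plus}, the formula $E(S):=S\land\lnot S^+$ defines $\Exit_f(S)$. This justifies the first clause. The next two follow by conjoining $R$ to the propositional identities
\begin{align*}
E(S_1\land S_2)&\iff\bigl(E(S_1)\land S_2\bigr)\lor\bigl(E(S_2)\land S_1\bigr)\,,\\
E(S_1\lor S_2)&\iff\bigl(E(S_1)\land\lnot S_2^+\bigr)\lor\bigl(E(S_2)\land\lnot S_1^+\bigr)\,,
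\end{align*}
which are the distributive law applied to $S_1\land S_2\land(\lnot S_1^+\lor\lnot S_2^+)$ and to $(S_1\lor S_2)\land\lnot S_1^+\land\lnot S_2^+$. The fourth clause does not change the set defined by the first argument. The final assertion is then condition (c) of Theorem~\ref{thm:main}.
\end{proof}

\section{Positive Invariance Under Constraints}
\label{sec:constraints}

We return to general $f$ and arbitrary sets. In a hybrid system, a solution is usually followed only while it remains in a prescribed region $Q$, which leads to the following notion \citep[see][]{LZZ}.

\begin{definition}[Continuous invariant]
A set $S$ is a \emph{continuous invariant} under the constraint $Q$ if $\varphi(T,x)\in S$ whenever $x\in S$, $T\geq0$ and $\varphi([0,T],x)\subseteq Q$.
\end{definition}

Write $Q_f=Q\cap\In_f(Q)=Q\setminus\Exit_f(Q)$, and define $Q_{-f}$ in the same way.

\begin{theorem}
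\label{thm:constraint}
Let $x'=f(x)$ have unique solutions and let $S,Q\subseteq\R^n$. Then $S$ is a continuous invariant under $Q$ if and only if $\Exit_f(S)\cap Q_f$ and $\Exit_{-f}(S^c)\cap Q_{-f}$ are both empty.
\end{theorem}

\begin{proof}
A point of the first set is the start of a short solution segment that lies in $Q$ and runs from $S$ to $S^c$. A point of the second set is the end of such a segment. This proves necessity.

For sufficiency, let $x\in S$ and $\varphi([0,T],x)\subseteq Q$, and define $A$, $c$ and $y$ as in the proof of Theorem~\ref{thm:main}. That proof uses \eqref{eq:chain} only at $y$, and only for $s\leq c$ and $t\leq T-c$. The first implication is trivial for $s=0$. If $c>0$, then $y\in Q_{-f}$, so $y\notin\Exit_{-f}(S^c)$ and the first implication holds for all small $s$. Likewise the second implication is trivial for $t=0$, and if $c<T$ then $y\in Q_f$, so it holds for all small $t$. Hence $T\in A$ as before.
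\end{proof}

For polynomial $f$ and semi-algebraic $S$ and $Q$, Theorem~\ref{thm:ese} turns this criterion into the falsity of both $\NE_f(S,Q\land Q^+)$ and $\NE_{-f}(\lnot S,Q\land Q^-)$. This is the constrained form of \ESE{} stated in \citep[\S6]{GS}.

\section{Related Work}
\label{sec:related}

Theorems~\ref{thm:main} and~\ref{thm:ese} are due to \citet[Thms.~6, 23, 34 and Lemma~33]{GS}, which is the closest earlier work. There the inward set characterization is derived from real induction. The exit set characterization is proved separately, by showing that a supremum and an infimum coincide, and the authors point out that it also follows from the first through the identity $\Exit_f(S)=S\setminus\In_f(S)$. They credit Jackson and Etessami with proposing real induction for the earlier criterion of \citet{LZZ}, and record that criterion in the form $\In_{-f}(S)\subseteq S\subseteq\In_f(S)$. This resembles \eqref{eq:chain}, but its first inclusion asks for a whole interval of earlier times in $S$, whereas \eqref{eq:chain} asks for one.

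Real induction is presented by \citet{Hathaway} and \citet{Clark}. It was made into an axiom of differential dynamic logic by \citet{PT}, who derive from it a complete proof rule for semi-analytic invariants with premises of the form (b). Recently \citet{PP} derived a rule of the form (c) for semi-algebraic sets, again from the real induction axiom.

We claim no novelty for the underlying real analysis. Condition \eqref{eq:chain} says that the indicator function of $S$ is non-decreasing at each instant along a solution, and it is a classical fact that a function which is non-decreasing at every point of an interval is non-decreasing on it. Stepping across a supremum from a point just below it is the device used in the familiar proof that $[0,T]$ is compact. General principles of this kind were formulated by \citet{Ford} and \citet{MR}.

The ideas behind Section~\ref{sec:decide} are also known. Reading signs from finitely many Lie derivatives, and applying this atom by atom, is due to \citet{LZZ}; the formula $S^+$ corresponds to the progress formula of \citet{PT}. The use of remainders and the two identities for exit sets are due to \citet{GS}. We have only shortened the derivation: Lemma~\ref{lem:plus} fixes the truth value of a whole formula for small times, so no separate distributivity results for $\In_f$ or $\Exit_f$ are needed. For semi-algebraic sets, Theorem~\ref{thm:constraint} goes back to \citet[Thm.~19]{LZZ}.

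\section*{Conclusion}

For systems with unique solutions, the inward set and exit set conditions both state that membership in a set passes from just before each instant to just after it. Applying this once, at the supremum of the times in $[0,T]$ that a solution spends in the set, proves positive invariance. For polynomial systems and semi-algebraic sets, the correctness of \LZZ{} and \ESE{} then needs only Lemma~\ref{lem:plus} and propositional logic.

\end{document}
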